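# Limits of Finite State Approximation in Large Random Recurrent Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a finite automaton of arbitrary size can follow a large recurrent network with fixed Gaussian weights along a uniformly random string. The networks are noiseless, and the string length tends to infinity before the number of neurons does. For second-order tanh networks we determine the least mean square error to within any ε, provided that the alphabet is larger than a constant. This constant depends on ε and on the weight variances, but not on the network size. The limiting error is positive exactly when the mean-field gain χ exceeds one, and the Lyapunov exponent is within ε of ½ log χ. Two symbols suffice for recurrent radial basis function networks with linear state units, a sufficiently fine and large grid of centers, and a delayed self-loop of weight 0 < β < ½. For these networks, every automaton has an error bounded away from zero when χ > 1, while automata of size independent of the network are arbitrarily accurate when √χ + β < 1. All the results hold with probability tending to one over the weights.

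**Keywords:** Automata, automata extraction, edge of chaos, Lyapunov exponents, random weights, recurrent radial basis functions, second-order recurrent networks

## 1. Introduction

A common way of understanding a recurrent network is to replace it with an automaton. The state vectors are grouped into clusters, and the transitions between clusters are tabulated. When the automaton loses track of the network, one tries again with more clusters. This practice assumes that some finite number of clusters is enough.

Frasconi, Gori, Maggini and Soda (1996) gave weight constraints under which a recurrent radial basis function (R²BF) network is an automaton on strings of every length. Their constraints tighten as the network grows. From this they argued that large networks naturally have dynamics that automata approximate poorly, and they expected the same of other architectures. Miller and Giles (1993) had seen a related effect in experiments with second-order networks.

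The failure of a sufficient condition does not prove this claim. Mean-field theory, which predicts chaos in large random networks, does not prove it either. That theory fixes the string length and lets the network grow, and on strings of fixed length some automaton is always exact. One has to fix the network and follow it forever. It may then reach any exceptional region of its state space, and very rare strong contractions may erase its memory.

In this paper we prove the claim for two families of networks with random weights.

* For second-order tanh networks over a sufficiently large constant alphabet, we find the least error of finite state approximation up to a prescribed tolerance (Theorem 1). An automaton that remembers only the last few symbols attains it, and no number of further states improves it beyond that tolerance.
* For R²BF networks with linear state units, densely placed centers and a delayed self-loop, we prove a positive lower bound on the binary alphabet (Theorem 2). Its threshold is sharp as the self-loop weight tends to zero.

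Both proofs give estimates that hold at all states simultaneously. A state has only O(n) degrees of freedom. Each input string along which nearby trajectories behave abnormally uses up a fixed share of them, so only boundedly many diverging strings can do so.

Section 2 reviews related work, and section 3 defines the networks and the error. Sections 4 and 5 treat the two architectures. Section 6 states what remains open.

## 2. Related Work

### 2.1. Automata descriptions of recurrent networks

Extraction procedures go back at least to Giles et al. (1992) and remain in use (Weiss et al., 2018). Kolen (1994) warned that sensitivity to initial conditions can make their output misleading. Networks that tolerate state noise recognize only regular languages (Casey, 1996; Maass & Orponen, 1998), whereas noiseless networks with designed weights simulate Turing machines (Siegelmann & Sontag, 1995). Neither result concerns typical weights. Hammer and Tiňo (2003) showed that networks with contractive transition maps are approximated by definite automata. Our upper bounds have the same form, but do not assume contractive maps.

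### 2.2. Random networks and random dynamics

The transition to chaos was predicted by Sompolinsky et al. (1988), and for driven networks by Bertschinger and Natschläger (2004) and Massar and Massar (2013), among others. The recursions of section 4.1 are those of Poole et al. (2016). They describe weights redrawn at each step, as in the approximation of Derrida and Pomeau (1986). Rigorous mean-field limits for fixed weights concern bounded time intervals (Ben Arous & Guionnet, 1995; Moynot & Samuelides, 2002). Clark (2026) and Wang and Dai (2026) derive large-size formulas for Lyapunov spectra. We know of no published proof of a positive exponent for finite, noiseless random networks driven by finitely many symbols.

Expansion on average is a known tool in random dynamics (Dolgopyat & Krikorian, 2007), as is its use to separate pairs of trajectories (Baxendale & Stroock, 1988). The difficulty lies in verifying it. Blumenthal et al. (2017) obtain positive exponents with continuous noise, and Chung (2020) treats finitely generated examples on surfaces. We also borrow Gaussian conditioning from Bolthausen (2014), and the use of sparse vectors and distances to subspaces from Rudelson and Vershynin (2008).

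## 3. Random Recurrent Networks

On $\mathbb R^n$ we use the normalized product $\langle x,y\rangle=\frac1n\sum_i x_iy_i$ and its norm $|x|$. "With high probability" (w.h.p.) refers to the weights, as $n\to\infty$ with the other parameters fixed. Constants $c,C>0$ do not depend on $n$. The problem involves three objects.

* *Network.* The second-order network over $k$ symbols is
$$x_t=F_{a_t}(x_{t-1}),\qquad F_a(x)=\phi(W_ax+b_a),\qquad \phi=\tanh. \tag{1}$$
The entries of $W_a$ and $b_a$ are independent centered Gaussians with variances $g^2/n$ and $\sigma^2$, where $g,\sigma>0$.

  The R²BF network over $\{0,1\}$ is
$$x_t=G_{a_t}(x_{t-1})+\beta x_{t-2},\qquad G_a(x)=\sum_{y\in\mathcal C}w_{a,y}\,e^{-\chi|x-y|^2}, \tag{2}$$
where $\chi>0$ and $0<\beta<1/2$. The centers form the grid $\mathcal C=\tau\mathbb Z^n\cap[-1/\tau,1/\tau]^n$. The vectors $w_{a,y}$ have independent centered Gaussian entries of variance $\tau^n(2\chi/\pi n)^{n/2}$, so that the outputs have unit variance as $\tau\to0$. The state is $z_t=(x_t,x_{t-1})$.

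  Both networks start at zero. We write $x_u$ for the vector reached after the word $u$.

* *Environment.* The symbols $a_1,a_2,\dots$ are independent and uniform.

* *Cost index.* An approximating automaton is a deterministic finite automaton with a center $\mu(s)\in\mathbb R^n$ for each state $s$. It may depend on the weights in any way. Its cost is
$$E_T=\frac1T\sum_{t=1}^T\mathbb E\,|x_t-\mu(s_t)|^2,$$
where the expectation is over the input only. It is *definite of order $j$* if its state consists of the last $j$ symbols.

The following lemma reduces lower bounds to the study of two trajectories.

**LEMMA 1** *For almost all weights, the following holds. Suppose that any two distinct reachable states, driven by the same random input, satisfy*
$$\liminf_{T}\frac1T\sum_{t\le T}\mathbb E|x_t-x'_t|^2\ge 2D .$$
*Then every approximating automaton has $\liminf_T E_T\ge D$.*

**Proof:** We first show that distinct words of equal length almost surely reach distinct states. The transition maps are almost surely injective, so we may remove a common suffix and assume that the last symbols differ. The difference of the states is analytic in the weights, and it suffices to show that it is not identically zero. In (1), take all $W_a=0$. In (2), to first order in the weights, $x_t=\sum_i\beta^iG_{a_{t-2i}}(0)$. Since $\sum_{i\ge1}\beta^i<1$, the difference is then a nonzero multiple of $G_0(0)-G_1(0)$.

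Let the automaton have $M$ states. Draw a uniform word $u$ of length $t_0$, and draw $u'$ as a conditionally independent copy given the automaton state reached by $u$. Then $\Pr(u=u')\le Mk^{-t_0}$. Continue both words with the same input. Given that state and the continuation, $x_t$ and $x_t'$ are independent and identically distributed, and $\mu(s_t)$ is fixed. Hence
$$\mathbb E|x_t-\mu(s_t)|^2\ge\tfrac12\mathbb E|x_t-x'_t|^2 .$$
Thus $\liminf E_T\ge(1-Mk^{-t_0})D$, and $t_0$ is arbitrary. ∎

We shall repeatedly use *Gaussian conditioning*. For each symbol, the weights define a random linear map $\Gamma$ from a Hilbert space of features to $\mathbb R^n$, whose coordinates are independent isonormal processes. Suppose that $\Gamma\psi_1,\Gamma\psi_2,\dots$ are revealed in turn, each $\psi_i$ being determined by earlier answers. Given those answers, $\Gamma\psi_i$ is Gaussian with covariance $s^2I$, where $s$ is the distance from $\psi_i$ to the span of the earlier queries. We call $s$ the *conditional deviation*. Moreover, the images of the Gram–Schmidt vectors are independent standard Gaussian vectors. Both facts follow by induction, because restrictions of $\Gamma$ to orthogonal subspaces are independent.

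We also use Gaussian concentration, Dudley's bound, the norm bound for Gaussian matrices, and the fact that a $d$-dimensional ball of radius $R$ has a $\delta$-net of at most $(1+2R/\delta)^d$ points (Vershynin, 2018).

## 4. Second-Order Networks on Large Alphabets

### 4.1. The least error

Let $Z$ be standard normal. The map $p\mapsto\mathbb E\,\phi(\sqrt{g^2p+\sigma^2}\,Z)^2$ is continuous and increasing from $[0,1]$ into $(0,1)$. With $q=g^2p+\sigma^2$, its fixed point equation is
$$\sigma^2/q+g^2\,\mathbb E\,\phi(\sqrt qZ)^2/q=1 .$$
The left side is strictly decreasing. There is therefore a single fixed point $p_*$, and it attracts $[0,1]$ uniformly. Put
$$q_*=g^2p_*+\sigma^2,\qquad \chi=g^2\,\mathbb E\,\phi'(\sqrt{q_*}Z)^2,\qquad\lambda=\tfrac12\log\chi .$$

For $|r|\le p_*$, let $\Psi(r)=\mathbb E\,\phi(H)\phi(H')$, where $H,H'$ are centered Gaussians with variance $q_*$ and covariance $g^2r+\sigma^2$. The Hermite expansion gives
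$$\Psi(r)=\sum_{j\text{ odd}}\alpha_j^2\Big(\frac{g^2r+\sigma^2}{q_*}\Big)^j,\qquad \Psi(p_*)=p_*,\qquad \Psi'(p_*)=\chi .$$
Thus $\Psi$ is increasing, satisfies $\Psi(r)>r$ for $r\le0$, and is strictly convex on $[0,p_*]$. Let $r_*$ be its least fixed point. It attracts $[-p_*,p_*)$, uniformly on compact subsets. The number
$$D_*=p_*-r_*$$
is positive if and only if $\chi>1$.

**THEOREM 1** *For all $g,\sigma,\varepsilon>0$ there are $k_0$ and $j$ such that, for each $k\ge k_0$, network (1) has the following properties w.h.p.*

1. *Every approximating automaton, of any size, has $\liminf_TE_T\ge D_*-\varepsilon$.*
2. *Some definite automaton of order $j$ has $\limsup_TE_T\le D_*+\varepsilon$.*
3. *Let $x\in[-1,1]^n$ and $v\ne0$ be arbitrary, and let $J_T$ be the Jacobian of the first $T$ steps from $x$. For almost every input, all limit points of $\frac1T\log|J_Tv|$ lie within $\varepsilon$ of $\lambda$.*

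We work on the event that $\|W_a\|\le3g$, $|b_a|\le2\sigma$ and $\|W_a^{-1}\|\le n^2$ for every $a$. It holds w.h.p.; for the last bound see Edelman (1988). Put $L=\max(3g,2)$.

### 4.2. Most symbols act in the typical way

Write a pair of states as $(x,x+dv)$, with $|x|\le1$, $|v|=1$ and $0\le d\le2$. Let $(H,Y)$ be centered Gaussian, with
$$\operatorname{Var}H=g^2|x|^2+\sigma^2,\qquad\operatorname{Var}Y=g^2,\qquad\operatorname{Cov}(H,Y)=g^2\langle x,v\rangle .$$
Define
$$\Delta_a=\frac{F_a(x+dv)-F_a(x)}d,\qquad\Delta=\frac{\phi(H+dY)-\phi(H)}d ,$$
with derivatives understood at $d=0$. The symbol $a$ is *$\delta$-good* for $(x,v,d)$ if $|F_a(x)|^2$, $\langle F_a(x),\Delta_a\rangle$ and $|\Delta_a|^2$ are within $\delta$ of $\mathbb E\phi(H)^2$, $\mathbb E\phi(H)\Delta$ and $\mathbb E\Delta^2$, respectively.

**LEMMA 2** *For each $\delta>0$ there is $B$, independent of $k$, such that w.h.p. every $(x,v,d)$ has fewer than $B$ symbols that are not $\delta$-good.*

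**Proof:** The three quantities are integrals against the empirical law of the pairs $((W_ax+b_a)_i,(W_av)_i)$. The integrands are continuous in $(H,Y,d)$ and bounded by $1+Y^2$. By compactness, there is $\eta>0$ such that $a$ is good for all $d$ whenever this empirical law is within $\eta$ of the law of $(H,Y)$ in quadratic Wasserstein distance.

For fixed $(x,v)$, that distance is a $C/\sqrt n$-Lipschitz function of standard Gaussians, and its mean tends to zero uniformly. It exceeds $\eta/2$ with probability at most $e^{-c\eta^2n}$, independently for different symbols. Since $\|W_a\|\le3g$, it is also $C$-Lipschitz in $(x,v)$. A net of $(C/\eta)^{2n}$ pairs therefore suffices, and the probability of failure is at most $(C/\eta)^{2n}k^Be^{-c\eta^2Bn}$. This tends to zero for large $B$. ∎

Consider two trajectories under the same input, and put $d_t=|x_t-x'_t|$. A step is good if its symbol is good for the pair to which it is applied. Let $Q_*$ be the $2\times2$ matrix with diagonal entries $p_*$ and off-diagonal entries $r_*$.

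**LEMMA 3** *For each $\varepsilon>0$ there are $\rho,\delta>0$ and integers $j_1,j_2$ with the following property. Suppose that the $j_1$ steps ending at time $t$ are $\delta$-good.*

*(a) If $d_t\le\rho$, then $|\log(d_t/d_{t-1})-\lambda|\le\varepsilon$. The same holds for the growth factor of a tangent vector.*

*(b) If $d_t>\rho$ and the next $j_2$ steps are $\delta$-good, then the Gram matrix of the pair at time $t+j_2$ is entrywise within $\varepsilon$ of $Q_*$.*

**Proof:** Put $p=|x|^2$ and $\omega=\langle x,v\rangle$. Since $\sigma>0$, the variable $Y$ is not determined by $H$. Hence $\mathbb E\Delta^2$ is bounded below on the compact set of triples $(p,\omega,d)$. A good step thus shrinks $d$ by at most a constant factor, and moves the triple according to a fixed continuous map, up to an error that vanishes with $\delta$.

At $d=0$ and $p=p_*$, regression of $Y$ on $H$ gives
$$\mathbb E\Delta^2=\chi+\kappa\omega^2,\qquad\kappa=\frac{g^4}{q_*^2}\operatorname{Cov}\big(H^2,\phi'(H)^2\big)\le0 .$$
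The next value of $\omega^2$ is $A\omega^2/(\chi+\kappa\omega^2)$, for a constant $A\ge0$. This function of $\omega^2\in[0,p_*]$ is convex and vanishes at zero. At $p_*$ it is smaller than $p_*$, by the strict Cauchy–Schwarz inequality. So $\omega^2$ decreases geometrically.

It follows that, at $d=0$, a bounded number of steps brings any $(p,\omega)$ close to $(p_*,0)$, where $\mathbb E\Delta^2=\chi$. If $d_t\le\rho$, the distances during those steps were at most $C\rho$. Continuity proves (a) for small $\rho$ and $\delta$.

For (b), choose $j_2$ so that $\Psi^{j_2}$ maps $[-p_*,p_*-\rho^2/4]$ to within $\varepsilon/2$ of $r_*$. Increase $j_1$ and decrease $\delta$ until both squared norms at time $t$ are sufficiently close to $p_*$. Continuity over the next $j_2$ steps gives the claim. ∎

### 4.3. Strong contractions are rare

Lemma 2 is not enough. A symbol that is not good can send the difference of two states into saturated neurons, and shrink it by a factor that depends on $n$. We must show that such losses do not outweigh the typical growth. Put $\Lambda_t=\log^+(d_{t-1}/d_t)$.

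**LEMMA 4** *There is $K=K(g,\sigma)$ such that w.h.p. the following holds for all $x\ne x'$ in $[-1,1]^n$ and all $m\ge1$. We have $\Lambda_m\le C\sqrt n$, and at most $600^m$ words of length $m$ give $\Lambda_m>Km$. The same holds for tangent vectors.*

**Proof:** Put $R=9g+2\sigma$. Every activation is at most $R\sqrt n$ in absolute value, and $\phi'(h)\ge e^{-2|h|}$. Together with $\|W_a^{-1}\|\le n^2$, this gives the first bound. We may therefore assume $m\le n^{2/3}$.

Put $N=600$, and let $K_0\ge32$ be a large constant. We show that w.h.p. the following never occurs:

> (∗) There are a pair at distance $d>0$ and $N$ words of length at most $m$, with distinct first symbols, each of which brings the pair to a distance less than $e^{-K_0m}d$.

This implies the lemma with $K=K_0+\log L$. Indeed, a word with $\Lambda_m>Km$ has $d_m<e^{-K_0m}d_i$ for every $i<m$. In the prefix tree of such words, every node therefore has fewer than $N$ children. The statement for tangent vectors follows by letting $d\to0$.

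*Discretization.* Suppose that (∗) occurs, and put $\delta=e^{-4K_0m}$. For each prefix $u$ of the $N$ words, define
$$y_u=x_u+\max(1,\delta/d)\,(x'_u-x_u).$$
If $d\ge\delta$, then $y$ is an exact trajectory. Otherwise put $\zeta=W_a(y_u-x_u)$, so that $|\zeta|\le L^m\delta$. Since $|\phi'|,|\phi''|\le1$, coordinate $i$ of $y_{ua}-F_a(y_u)$ is at most $\min(\zeta_i^2,2|\zeta_i|)$ in absolute value. At most $\delta n$ coordinates have $|\zeta_i|>L^m\sqrt\delta$. Thus, in both cases,
$$y_{ua}=F_a(y_u)+e_{ua}+e'_{ua},$$
where $e_{ua}$ has at most $\delta n$ nonzero coordinates, $|e_{ua}|\le1$, and $|e'_{ua}|\le L^{2m}\delta^{3/2}$.

Round the two initial vectors to a $\delta^2$-net of the ball of radius 2. Round each $e_{ua}$ to a $\delta^2$-net of the sparse vectors just described. Define
$$\hat x_{ua}=F_a(\hat x_u),\qquad\hat y_{ua}=F_a(\hat y_u)+\hat e_{ua}.$$
The accumulated errors are at most $2(m+1)L^{3m}\delta^{3/2}\le\delta e^{-K_0m}$. Consequently all activation vectors have norm at most $R$, and each of the $N$ words $w$ satisfies
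$$|\hat y_w-\hat x_w|\le6e^{-K_0m}\,|\hat y_\emptyset-\hat x_\emptyset|,\qquad\hat y_\emptyset\ne\hat x_\emptyset. \tag{3}$$

There are at most $e^{17K_0mn}$ choices for the initial vectors. There are at most $(3e/\delta^3)^{\delta n}\le e^n$ choices for each $\hat e_{ua}$, and at most $e^{mn}$ choices for the words.

*Probability of one choice.* Fix these data. Order the prefixes by length, and lexicographically within each length. At node $ua$, reveal first $W_a\hat x_u+b_a$ and then $h=W_a\hat y_u+b_a$.

For $u\ne\emptyset$, let $V_u$ be the span of $\hat x_u$ and of all the vectors $\hat x,\hat y$ at earlier nodes. Put $s_u=\operatorname{dist}(\hat y_u,V_u)$. Just before $h$ is revealed, $V_{ua}$ is known and has dimension at most $2Nm+2\le n/4$. At that moment $W_a$ has been applied only to vectors of $V_u$. So $h$ is conditionally Gaussian, with some mean $\bar h$ and deviation $s\ge gs_u$.

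The same holds at the root with $s_\emptyset=c|\hat y_\emptyset-\hat x_\emptyset|$, where $c=\sigma/\sqrt{4g^2+\sigma^2}$. This is because the first symbols are distinct, so only $W_a\hat x_\emptyset+b_a$ has been revealed for the symbol $a$.

If $|h|\le R$, there is a set $I$ of $\lceil n/2\rceil$ coordinates on which $|h_i|\le2R$. On this range, the density of $\phi(h_i)$ is at most $\cosh^2(2R)$ times the density of $N(\phi(\bar h_i),s^2)$, because $\phi$ is 1-Lipschitz. Restrict to the coordinates in $I$, and project away from the restriction of $V_{ua}$. At least $n/4$ dimensions remain. Bounding the Gaussian measure of a ball by its volume times the maximal density, and summing over at most $2^n$ sets $I$, we obtain
$$\Pr\big(s_{ua}\le\eta s_u,\ |h|\le R\ \big|\ \text{past}\big)\le C^n\eta^{n/4}\qquad(0<\eta\le1).$$
Integration gives
$$\mathbb E\big[(s_u/s_{ua})^{n/8}\,\mathbf 1_{|h|\le R}\ \big|\ \text{past}\big]\le C_1^n ,$$
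where $C_1\ge1$ depends only on $g$ and $\sigma$.

Multiply these factors over all nodes. They telescope along each word, and $s_w\le|\hat y_w-\hat x_w|$. By Markov's inequality, the probability that (3) holds for all $N$ words, with all activations bounded by $R$, is at most
$$C_1^{Nmn}\,(6e^{-K_0m}/c)^{Nn/8}\le e^{-K_0Nmn/16}$$
for large $K_0$. The union bound over the data is
$$\exp\{mn(17K_0+N+1-K_0N/16)\}\le e^{-mn}.$$
Its sum over $m$ tends to zero. ∎

### 4.4. Strings of unbounded length

**Proof of Theorem 1:** It suffices to prove the statements with a constant multiple of $\varepsilon$. If $\lambda>0$, we may assume $\varepsilon<\lambda/2$. Take the constants of Lemma 3, and then $B$ from Lemma 2. Below, $\varepsilon_k$ denotes quantities that do not depend on $n$ and tend to zero as $k\to\infty$.

Call $t$ *regular* if the $j_1$ steps ending at $t$ are good. Condition on the input up to time $t-m_0$, where $m_0=\lceil n^{2/3}\rceil$. By Lemma 2, $t$ is irregular with probability at most $j_1B/k$. By Lemma 4, $\Lambda_t>Km$ with probability at most $(600/k)^m$. For $k\ge1200$, the Cauchy–Schwarz inequality gives
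$$\mathbb E\big[(1+\Lambda_t)\mathbf 1_{t\text{ irregular}}\mid a_1,\dots,a_{t-m_0}\big]\le\varepsilon_k .$$
For a fixed network these variables are bounded. The strong law for martingale differences, applied to each residue class modulo $m_0$, yields almost surely
$$\limsup_T\frac1T\sum_{t\le T}(1+\Lambda_t)\mathbf 1_{t\text{ irregular}}\le\varepsilon_k. \tag{4}$$
The same holds for tangent vectors. Statement 3 follows from (4), Lemma 3(a), and the upper bound $L$ on each growth factor.

Statement 1 is trivial if $\chi\le1$, so let $\chi>1$. Put $\psi_t=\log\min(d_t,\rho)$. The increment $\psi_t-\psi_{t-1}$ is at least $\lambda/2$ if $t$ is regular and $d_t\le\rho$. It is nonnegative if $d_t>\rho$, and it is always at least $-\Lambda_t$. Since $\psi_t$ is bounded above, (4) shows that the times with $d_t\le\rho$ have upper density at most $\varepsilon_k$. By Lemmas 2 and 3(b), we obtain:

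> (∗∗) For any two distinct states and almost every input, the Gram matrix of the pair is within $\varepsilon$ of $Q_*$, except at a set of times of upper density at most $\varepsilon_k$.

At all other times, $d_t^2\ge2D_*-4\varepsilon$. Fatou's lemma and Lemma 1 give statement 1.

For statement 2, fix $M=\lceil1/\varepsilon\rceil$ orthogonal vectors $y_i$ with $|y_i|^2=p_*$. Choose $j$ so that $\Psi^j(-p_*)\ge r_*-\varepsilon$. To each word of length $j$, assign as center the mean of the images of the $y_i$ under that word.

At any late time, with probability $1-\varepsilon_k$, the true state entered the last $j$ steps with squared norm as close to $p_*$ as we require, and these steps were good for all the pairs involved. Then all final squared norms are $p_*+O(\varepsilon)$. Distinct images have inner product $r_*+O(\varepsilon)$. Since $\Psi$ is increasing, each image has inner product at least $r_*-O(\varepsilon)$ with the true state. The squared error is therefore at most
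$$p_*-2r_*+r_*+D_*/M+O(\varepsilon)=D_*+O(\varepsilon).$$
On the remaining event it is at most 4. ∎

The obstruction also affects the accepted language. Add an output neuron that accepts when $\langle o,x_t\rangle\ge0$, where $o$ is an independent standard Gaussian vector. For a finite acceptor, average its probability of disagreeing with the network over the lengths $t\le T$, and take the upper limit in $T$. Let $e(o)$ be the infimum of this quantity over all finite acceptors.

**COROLLARY** *If $\chi>1$ and $k\ge k_0(g,\sigma,\varepsilon)$, then w.h.p.*
$$\mathbb E_o\,e(o)\ge\frac12-\frac12\sqrt{\frac2\pi\arcsin\frac{r_*}{p_*}}-\varepsilon .$$

**Proof:** Enumerate all finite transition tables with initial states, and let $\mathcal A_i$ be the product of the first $i$. Let $e_{i,T}(o)$ be the least average error up to length $T$, over all choices of accepting states of $\mathcal A_i$. It decreases with $i$, and $e(o)\ge\lim_i\limsup_Te_{i,T}(o)$. By monotone convergence and the reverse Fatou lemma, it suffices to bound $\limsup_T\mathbb E_o\,e_{i,T}(o)$ from below.

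Use the two copies of Lemma 1, which do not depend on $o$. Let $y_t,y'_t\in\{\pm1\}$ be their outputs. By conditional independence and the Cauchy–Schwarz inequality, the error at time $t$ is at least $\frac12-\frac12(\mathbb E\,y_ty'_t)^{1/2}$. The mean of $y_ty_t'$ over $o$ is $\frac2\pi\arcsin(\langle x_t,x_t'\rangle/|x_t||x_t'|)$. Now apply Jensen's inequality and (∗∗), and let $t_0\to\infty$. ∎

*Remark 1.* (Nearly boolean states.) Let $g\to\infty$ with $\sigma$ fixed. Then $p_*\to1$ and $\Psi(r)\to\frac2\pi\arcsin r$, so that $r_*\to0$. For high gain and a correspondingly large alphabet, almost all neurons are nearly boolean at almost all times. Yet the best acceptor is, on average over $o$, hardly better than a coin. Saturation of most neurons is therefore not evidence of automata behavior.

## 5. R²BF Networks on Two Symbols

With two symbols, Lemma 2 gives no information. The Gaussian kernel offers a substitute, because its mean square gain is the same at every point. We again write $\lambda=\frac12\log\chi$.

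**THEOREM 2** *Fix $\chi>0$, $0<\beta<1/2$ and $\varepsilon>0$. If the mesh $\tau$ is small enough as a function of $n$, network (2) has the following properties w.h.p.*

1. *If $\chi>1$, every approximating automaton has $\liminf_TE_T\ge c(\chi,\beta)>0$. Moreover, from every reachable state and for every tangent vector $\zeta\ne0$, almost every input gives $\liminf_T\frac1T\log|J_T\zeta|\ge\lambda-\varepsilon$.*
2. *If $\sqrt\chi+\beta<1$, a definite automaton of order $j(\chi,\beta,\varepsilon)$ satisfies $|x_t-\mu(s_t)|\le\varepsilon$ on every string.*

### 5.1. The limit of a fine grid

Fix $n$ and let $\tau\to0$. The covariance of $G_a$ and its derivatives are convergent Riemann sums. Hence $G_a$ converges in law, in $C^2$ on any ball, to the Gaussian field with independent coordinates and covariance
$$\mathcal K(x,y)=e^{-\chi|x-y|^2/2}$$
(compare Williams, 1998). The lemmas below concern this field. We shall use them only through conditions that are open in $C^2$, and these conditions then hold w.h.p. for fine enough grids as well.

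On the ball of radius $R\ge2$, the field and its first two derivatives have norm at most $C\sqrt{\log R}$ w.h.p. To see this, consider the process $\sqrt n\langle e,\nabla^iG_a(x)[v_1,\dots,v_i]\rangle$, for $i\le2$ and unit vectors $e,v_1,v_2$. It has bounded variance, and is Lipschitz in mean square in at most $4n$ parameters. Dudley's bound and Gaussian concentration give the estimate.

Choose $R$ with $C\sqrt{\log R}<R/2$, and let $\mathcal Z$ be the product of two balls of radius $R$. The maps
$$F_a(x,y)=(G_a(x)+\beta y,\ x)$$
send $\mathcal Z$ into itself. For some $L=L(\chi,\beta)\ge2$, they change distances by factors between $1/L$ and $L$, and their second derivatives are bounded by $L$. The lower bound is where the self-loop is needed.

**LEMMA 5** *Suppose that values and directional derivatives of $G_a$ have been revealed at $x_1,\dots,x_p$.*

*(a) Let $|x-x_i|\ge r$ for all $i$. Then $G_a(x)$ has conditional deviation at least $c(p,r)>0$. Given also $G_a(x)$, the derivative $\partial_vG_a(x)$ has conditional deviation at least $c(p,r)|v|$.*

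*(b) Let $V$ be a subspace containing $x$, all the $x_i$ and all the directions used. Given also $G_a(x)$, the derivative $\partial_vG_a(x)$ has conditional deviation at least $\sqrt\chi\operatorname{dist}(v,V)$.*

**Proof:** In orthonormal coordinates, the functions $\mathcal K(x,y)\chi^{|\alpha|/2}(y-x)^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of the reproducing kernel space (Steinwart et al., 2006). If all the earlier queries annihilate $f$, then a query $\psi$ has conditional deviation at least $|\psi(f)|/\|f\|$.

For (a), take
$$f(y)=\mathcal K(x,y)\prod_i\Big(1-\frac{\langle x_i-x,\,y-x\rangle}{|x_i-x|^2}\Big)^2 ,$$
and multiply it by $\langle v/|v|,y-x\rangle$ for the derivative. The norms are bounded in terms of $p$, $r$ and $\chi$.

For (b), let $e$ be the unit vector along the component of $v$ orthogonal to $V$. The function $f(y)=\mathcal K(x,y)\langle e,y-x\rangle$ vanishes on $V$ and has norm $\chi^{-1/2}$. ∎

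### 5.2. Two symbols produce many separated states

Call a state *$(j,r)$-free* if the vectors $x_u$ reached from it by the words of length at most $j$ are pairwise at least $r$ apart.

**LEMMA 6** *For each $j$ there is $r>0$ such that w.h.p. every state of $\mathcal Z$ is sent to a $(j,r)$-free state by some word of length two.*

**Proof:** Order the words of length at most $j+2$ as in Lemma 4. There are fewer than $p=2^{j+3}$ of them. Choose rapidly decreasing constants $r_0>r_1>\cdots>r_{p^2+1}$. For any starting state, there is $i\le p^2$ such that no distance $|x_u-x_{u'}|$ lies in $(r_{i+1},r_i]$.

Call $u$ *new* if $x_u$ is farther than $r_i$ from all earlier points. Call an edge from $u$ to $ua$ a *defect* if $u$ is new and $ua$ is not.

W.h.p. no starting state has three defects. Indeed, round the state to a net of $(C/r_{i+1})^{2n}$ points, so that every $x_u$ moves by at most $r_{i+1}$. Reveal the points in order. At a defect, the query is at least $r_i/2$ away from the earlier queries to the same field, and the new point falls within $3r_{i+1}$ of a known point. By Lemma 5(a), this has conditional probability at most $p\,(Cr_{i+1}/c(p,r_i/2))^n$. Three such factors outweigh the net if $r_{i+1}$ is small enough. The number of choices for $i$ and for the three edges is constant.

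Similarly, w.h.p. no $x$ with $|x|\le R$ satisfies
$$|G_a(x)-(1-\beta)x|\le(L+1)r_1\quad\text{for both }a. \tag{5}$$
Here the net has $(C/r_1)^n$ points, and the probability at each is at most $(Cr_1)^{2n}$.

It remains to find a new word of length two with no defect below it, since all its descendants are then new. Suppose that both edges at the root are defects. Then there are no others, and some word of length two is new, for otherwise (5) would hold. Suppose instead that at most one edge at the root is a defect. Such an edge excludes two of the four words of length two, and any other defect excludes at most one. So one word remains. Take $r=r_{p^2}$. ∎

### 5.3. Expansion from every state

**LEMMA 7** *Let $\chi>1$ and $\varepsilon>0$. There is $\ell$ such that w.h.p., for all $z\in\mathcal Z$ and all unit tangent vectors $\zeta$,*
$$2^{-\ell}\sum_{|w|=\ell}\log|J_w(z)\zeta|>(\lambda-\varepsilon)\ell ,$$
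*where $J_w$ is the Jacobian along $w$.*

**Proof:** We may assume $\varepsilon<\min(\lambda,1)$, and prove the bound with a constant multiple of $\varepsilon$. Choose, in this order, an integer $N>352\,\varepsilon^{-2}\log L$, an integer $j$ with $2N\le\varepsilon2^j$, and the constant $r$ of Lemma 6 for depth $j+1$. Then let $\ell$ be large.

Call a word of length $\ell$ *slow* if $|J_w(z)\zeta|<e^{(\lambda-\varepsilon)\ell}$. We claim that w.h.p., for every $(j+1,r)$-free $z$ and every $\zeta$, fewer than $2N$ words of length $j$ extend to slow words.

Suppose otherwise. Along each word the tangent vector is $(v_t,v_{t-1})$, where
$$v_{t+1}=\partial_{v_t}G_{a_{t+1}}(x_t)+\beta v_{t-1}.$$
One of $|v_j|$ and $|v_{j+1}|$ is at least $L^{-j-1}/2$. So there are $N$ slow words, with distinct prefixes of length $j$, for which this happens at the same time $t_0\in\{j,j+1\}$.

Round $(z,\zeta)$ to an $L^{-5\ell}$-net, which has at most $L^{21\ell n}$ points. After rounding, the points up to depth $j+1$ are $r/2$ apart, and along each of the $N$ words
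$$|v_{t_0}|\ge L^{-j-1}/4,\qquad|v_\ell|\le2e^{(\lambda-\varepsilon)\ell}. \tag{6}$$

Fix the net point, the words and $t_0$. Visit the prefixes in the usual order. At node $ua$, reveal $G_a(x_u)$ and then $\partial_{v_u}G_a(x_u)$. The separation up to depth $t_0$ and the first condition of (6) are known once that depth is complete, and we condition on them. By Lemma 5(a), each derivative queried at a point of depth $t_0$ has conditional deviation at least $\sqrt\chi\,c_0$, where $c_0>0$ does not depend on $\ell$.

Put $s_u=c_0$ at depth $t_0$. At greater depths, let $s_u$ be the distance from $v_u$ to the span of $x_u$ and of all the vectors $x,v$ at earlier nodes. By Lemma 5, $v_{ua}$ has conditional deviation at least $\sqrt\chi\,s_u$. The subspace defining $s_{ua}$ is known before $v_{ua}$ is revealed, and its dimension is bounded independently of $n$.

A shift can only decrease the Gaussian measure of a centered ball (Anderson, 1955). Hence, for $\theta=\varepsilon/4$ and large $n$,
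$$\mathbb E\big[(\sqrt\chi\,s_u/s_{ua})^{\theta n}\mid\text{past}\big]\le\mathbb E\,(X/n)^{-\theta n/2}\le e^{\theta^2n},$$
where $X$ is chi-square with $n-O(1)$ degrees of freedom. The last inequality follows from Stirling's formula, which gives the exponential rate $\frac\theta2+\frac{1-\theta}2\log(1-\theta)\le\frac{\theta^2}2$.

By (6), the product of the ratios $\sqrt\chi\,s_u/s_{ua}$ along each word is at least $e^{\varepsilon\ell/2}$ when $\ell$ is large. Markov's inequality bounds the probability of this by
$$\exp\{N\ell n(\theta^2-\theta\varepsilon/2)\}=e^{-N\ell n\varepsilon^2/16}\le L^{-22\ell n}.$$
The number of choices for the words and for $t_0$ is constant, so the claim follows.

Now start from any $z$. Let $S$ be the first even time at which the state is free. Lemma 6 gives $\mathbb ES\le8$. The next $\ell$ symbols form a slow word with probability at most $\varepsilon$. The logarithmic growth over $[0,\ell]$ differs from that over $[S,S+\ell]$ by at most $2S\log L$. Its mean is therefore at least
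$$(1-\varepsilon)(\lambda-\varepsilon)\ell-\varepsilon\ell\log L-16\log L ,$$
which is sufficient for large $\ell$. ∎

### 5.4. The two regimes

**Proof of Theorem 2:** Let $\chi>1$. The conclusion of Lemma 7 is open in $C^2$, so it holds for fine grids. The strong law for martingale differences, applied to blocks of length $\ell$, gives the bound on the exponent.

Next apply Lemma 7 with $\varepsilon=\lambda/4$, and put $d_t=|z_t-z'_t|$. By the bounds on the first two derivatives, there is $\rho=\rho(\chi,\beta)>0$ such that $\log(d_{t+\ell}/d_t)$ has conditional mean at least $\lambda\ell/2$ whenever $0<d_t\le\rho$. With $\pi_t=\Pr(d_t>\rho)$, we get
$$\mathbb E\log d_{t+\ell}-\mathbb E\log d_t\ge(1-\pi_t)\lambda\ell/2-\pi_t\,\ell\log L .$$
Sum over $t$ and use that $d_t$ is bounded. This gives
$$\liminf_T\frac1T\sum_{t\le T}\pi_t\ge\frac{\lambda}{\lambda+2\log L}.$$
Since $d_t^2=|x_t-x'_t|^2+|x_{t-1}-x'_{t-1}|^2$, Lemma 1 proves statement 1 with $c=\rho^2\lambda/(4\lambda+8\log L)$.

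Now let $\sqrt\chi+\beta<1$. Choose $\alpha>\sqrt\chi$ with $\gamma=\sqrt{\alpha+\beta}<1$. Consider $O(\log n)$ adaptive queries to the limiting fields. With probability $1-e^{-cn}$, the images of their Gram–Schmidt vectors form matrices of norm at most $(\alpha/\sqrt\chi)\sqrt n$. The features of $G_a(x)-G_a(x')$ and of $\partial_vG_a(x)$ have norms at most $\sqrt\chi|x-x'|$ and $\sqrt\chi|v|$. On this event, the sizes $\delta_t$ of the queried differences and tangent vectors satisfy
$$\delta_{t+1}\le\alpha\delta_t+\beta\delta_{t-1},$$
and so decay as $C\gamma^t$.

Take a union bound over words of length $O(\log n)$ and over the $2n$ coordinate tangent vectors. For any fixed multiple of $\log n$ as a bound on $|uv|$, we obtain w.h.p.
$$|z_{uv}-z_v|<C\gamma^{|v|},\qquad\|J_v(z_u)\|<C\sqrt n\,\gamma^{|v|}. \tag{7}$$
These are finitely many open conditions, so they hold for fine grids.

Choose $m'=O(\log n)$ with $C\sqrt n\,\gamma^{m'}\le1/4$, and put $\rho'=L^{-3m'}/4$. Choose $m=O(\log n)$ with $m\ge m'$ and $C\gamma^m\le\rho'/2$. By (7) and the bound on second derivatives, every word of length $m'$ contracts by $1/2$ within distance $\rho'$ of each $z_u$ with $|u|\le m$.

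Let $[w]$ consist of the last $m$ symbols of $w$, or of all of $w$ if it is shorter. We show by induction that $|z_w-z_{[w]}|\le\rho'$. If $|w|>m$, write $w=uv$ with $|v|=m'$. Then $z_w$ is within $\rho'/2$ of $z_{[u]v}$ by contraction, and the latter is within $\rho'/2$ of $z_{[w]}$ by (7).

Applying (7) once more, the state reached from zero by the last $j$ symbols of any string is within $\rho'+C\gamma^j$ of the true state. Since $\rho'\to0$, statement 2 follows. ∎

*Remark 2.* (Gaussian width and network size.) In Euclidean coordinates, the units of (2) are $\exp(-\|x-y\|^2/\sigma_0^2)$ with $\sigma_0^2=n/\chi$. The condition $\chi>1$ thus reads $n>\sigma_0^2$. For unit output variance and a weak self-loop, finite state approximation breaks down when the squared width falls below the number of state neurons.

## 6. Conclusions

We have examined whether a large random recurrent network can be replaced by an automaton on long random strings. The findings are the following.

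First, for second-order networks over a large constant alphabet, the least error is $D_*$ up to a prescribed tolerance. When $\chi>1$, this bounds every extraction algorithm, whatever the number of clusters. When $\chi\le1$, a bounded window of the input achieves that tolerance. In neither case does the long memory of a general automaton give an appreciable gain.

Second, for the R²BF networks (2), two symbols are enough to defeat every automaton when $\chi>1$. The threshold is sharp in the limit $\beta\to0$.

Third, the proofs give positive Lyapunov exponents for finite noiseless networks with fixed weights, for every tangent vector and almost every input.

Finally, the results have limits. We have not proved Theorem 1 for small alphabets or for first-order networks. Theorem 2 does not cover the original R²BF architecture exactly, since it uses linear state units, a self-loop, and a number of centers that is at least exponential in $n$. Both theorems concern random weights, and leave open how training finds the exceptional weights for which a large network is an automaton.
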